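# Optimal Centered Robust Principal Component Analysis in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal centered Robust Principal Component Analysis (RPCA) is NP-hard even at rank zero, where only the center is sought. Known exact algorithms for general data are exponential in the dimension or in the number of outliers. We show that randomly perturbing the weights of the points, at any fixed strength, removes both dependencies. For fixed rank the exact optimum is then found in polynomial time with high probability, provided that the last principal component reduces the error by a fixed fraction. A similar result holds for unweighted points with perturbed positions.

## 1 Introduction

Principal Component Analysis (PCA) fits a low dimensional flat to data, and a few outliers can ruin the fit. Outlier based RPCA discards $k$ points and fits the rest. In its centered form the center, the principal vectors and the outliers must be chosen together. For points $x_1,\dots,x_n\in\mathbb R^m$ with weights $w_i>0$, and for $0\le k<n$, define
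$$E_r(S)=\min_F\sum_{i\in S}w_i\operatorname{dist}(x_i,F)^2,\qquad \mathrm{OPT}_r(k)=\min_{|S|=n-k}E_r(S),$$
where $F$ ranges over affine flats of dimension at most $r$.

He, Wan and Schweitzer (2019) append a large bias coordinate to each point, which makes the problem uncentered. They then apply the A\* search of Shah et al. (2018), whose search space has about $n^k$ subsets. Simonov et al. (2019) solve the uncentered problem in time $n^{O(m^2)}$ and rule out $f(m)n^{o(m)}$ under the Exponential Time Hypothesis. Recent exact search for trimmed regression also has the dimension in the exponent (Meng, Gómez and Mazumder 2026). Other methods give up optimality or restrict the data. Podosinnikova, Setzer and Hein (2014) use local descent. Dahiya et al. (2021) give a $(1+\epsilon)$-approximation with exponent $O(r\log r/\epsilon^2)$, and exact algorithms for outliers that are well separated from the other points. Some concession is needed, since the case $r=0$ is already NP-hard (Kel'manov and Pyatkin 2011).

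We keep exact optimality and allow a random perturbation of the input, as in smoothed analysis (Spielman and Teng 2004). Following Beier and Vöcking (2006), we perturb the coefficients of the objective, here the weights. Their general theorem for linear objectives needs a pseudopolynomial algorithm, which is unavailable for this strongly NP-hard problem.

We obtain an exact algorithm whose exponent depends on neither $m$ nor $k$. The points are arbitrary. The outliers may be the majority and need not be separated from the other points. We know of no earlier exact algorithm with such a guarantee.

## 2 The Screening Search

Suppose the optimal flat is known to accuracy $\epsilon$ and the perturbation has strength $1/\phi$. Roughly speaking, all but an $O(\phi\epsilon)$ fraction of the points can then be classified. The undecided points may still pull the flat by $O(\phi\epsilon)$, so plain iteration need not converge. But outside their top $O(\phi^2)$ principal directions their pull is much smaller than $\epsilon$. Trying a constant number of corrections therefore halves $\epsilon$, and $O(\log n)$ halvings leave $O(\log n)$ points for exhaustive search.

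**Models.** We use the bias trick in the limit of infinite bias. Let $\tilde x_i=(x_i,1)$, and identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$. A *model* is an $(m{+}1)\times(r{+}1)$ matrix $A$ with full column rank and nonzero last row. Its flat is $F(A)=\{x:(x,1)\in\operatorname{range}A\}$. Let $\hat z_i$ minimize $\|\tilde x_i-Az\|$ subject to matching the last coordinate exactly. Put $\hat e_i=\tilde x_i-A\hat z_i$ and $\hat d_i=\|\hat e_i\|=\operatorname{dist}(x_i,F(A))$.

**Parameters.** The inputs include $\phi\ge1$ and $0<\gamma\le1$. For large absolute constants $C_1,C_2$, chosen in this order, set
$$p=r+2,\quad K=480\phi,\quad \Lambda=169p,\quad s=\lceil C_1p^2\phi^2/\gamma^2\rceil,$$
$$L=\lceil\log_2(6nK\Lambda)\rceil,\quad G=\lceil C_2ps\ln n\rceil,\quad\theta=3K\Lambda/G.$$
If $s>n$ we try all subsets. Otherwise we perform the following *run* for every sequence of guesses.

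**1. Seed.** Guess a set $\mathcal C$ of at most $s$ points, and then:

- A scale $\nu=2^a\sqrt{w_i}\operatorname{dist}(x_i,\operatorname{aff}T)>0$, where $i\in\mathcal C$, $T\subseteq\mathcal C$, $|T|=r+1$, and $a$ is an integer with $|a|\le\log_2(2n)$. Put $\epsilon_j=2^{-j}\gamma\nu/100$.
- A threshold $\hat t\in[\nu^2/(2n),8\nu^2]$ such that $\ln(\hat t/\nu^2)$ is an integer multiple of $\epsilon_L/\nu$.
- A model $A_0=\sum_{i\in\mathcal C}\sqrt{w_i}\,\tilde x_i\beta_i^T$, where the entries of each $\beta_i$ are multiples of $\gamma/(400s)$ in $[-n,n]$.

Using $A_0$, fix $h_i=6\sqrt{\|\hat z_i\|^2+\hat d_i^2/\nu^2}$ for every $i$. Start the set of accepted points as $I=\mathcal C$. All other points are *waiting*.

Repeat Steps 2–4 for levels $j=0,\dots,L$, with $\hat z_i,\hat e_i,\hat d_i$ computed from $A_j$. Skip Step 4 at level $L$.

**2. Release.** Each waiting point with $\hat d_i\ge K\epsilon_jh_i$ becomes *undecided*. Record $\kappa_i=\hat d_i/h_i$ and $c_i=\hat t/\hat d_i^2$. These two values never change.

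**3. Screen.** For each undecided $i$ put $R_{ij}=\epsilon_j/\kappa_i$ and $a_{ij}=\hat t/(\kappa_i\epsilon_j)$.

- If $w_i\hat d_i^2>e^{4R_{ij}}\hat t$, discard $i$.
- If $w_i\hat d_i^2<e^{-4R_{ij}}\hat t$, move $i$ to $I$.
- If neither holds and $a_{ij}\ge\theta$, guess whether to discard $i$ or move it to $I$.

**4. Refine.** Let $Q$ consist of the undecided points and the points of $I$ with $\hat d_i\le6K\epsilon_jh_i$. Put $g_i=2c_ih_i\hat e_i$ for the former and $g_i=w_ih_i\hat e_i$ for the latter. Let $V\subseteq\mathbb R^m$ be spanned by:

- (a) the directions of $F(A_j)$, the columns of $\sum_Iw_i\hat e_i\hat z_i^T$, and the top $s$ eigenvectors of $\sum_Iw_i\hat e_i\hat e_i^T$;
- (b) the vectors $\hat e_i$ for $i\in\mathcal C$, and the top $s$ eigenvectors of $\sum_Qg_ig_i^T/\|g_i\|$, omitting terms with $g_i=0$.

Take a $1/4$-net of the unit Frobenius ball of matrices with $r+1$ columns in $V$. Since $\dim V\le4s$, a lattice net of size $2^{O(ps)}$ will do. Guess $Y$ from the net and set $A_{j+1}=A_j+\epsilon_jY$.

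**5. Finish.** After level $L$, move to $I$ each waiting point with $w_i(\hat d_i+\epsilon_Lh_i)^2<\hat t/2$. Output $I$ as a candidate.

A run is abandoned if some $A_j$ is not a model, or if Step 3 demands more than $G$ guesses in total. To cover exact fits, we also take as candidates the $n-k$ points nearest to each flat spanned by at most $r+1$ data points. For each $k$ we return the candidate of size $n-k$ with the smallest error.

## 3 Correctness of the Screening Search

The proofs of the theorems below are in the Appendix. We use real arithmetic with elementary functions and, like Simonov et al., treat ordinary PCA as an exact subroutine.

Call a random weight $w$ **$\phi$-smooth** if $\ln w$ has a density $f$ for which $f(y)e^{-\phi y}$ is nonincreasing. The basic example is $\bar wU^{1/\phi}$, with $\bar w>0$ arbitrary and $U$ uniform on $[0,1]$. For $\phi=100$ this changes a typical weight by about one percent. Gamma weights of shape $\phi$ are $\phi$-smooth, and any weight with a nonincreasing density on $(0,\infty)$ is 1-smooth.

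**Theorem 1.** *Let $x_1,\dots,x_n\in\mathbb R^m$ be arbitrary, and let the weights be independent and $\phi$-smooth. The screening search is deterministic and takes time*
$$m\cdot n^{O((r+1)^3\phi^2/\gamma^2)}.$$
*With probability at least $1-1/n$ it returns an exactly optimal set for every $k$ at which the weighted instance satisfies*
$$\mathrm{OPT}_{r-1}(k)\ge(1+\gamma)\,\mathrm{OPT}_r(k).\tag{1}$$
*For $r=0$ there is no condition on $k$, and one may take $\gamma=1$.*

Condition (1) says that the $r$th component is worth keeping. If it fails, rank $r-1$ already attains the optimal error within a factor $1+\gamma$.

The randomness can also be placed in the positions of unweighted points.

**Theorem 2.** *Let all weights be 1. Let the points be independent, and suppose $\operatorname{dist}(x_i,F)^2$ has density at most $\phi$ for every $i$ and every $r$-dimensional flat $F$. There is a randomized algorithm with the time bound of Theorem 1 that, with probability at least $1-1/n$, returns an exactly optimal set for every $k$ such that:*

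- *$n-k\ge\gamma n$, and some optimal set has diameter at most 1;*
- *$\mathrm{OPT}_{r-1}(k)-\mathrm{OPT}_r(k)\ge\gamma n$, if $r\ge1$.*

For example, move arbitrary points independently and uniformly within $(r{+}2)$-dimensional balls of radius $\tau$, oriented arbitrarily. Each ball has two directions orthogonal to $F$. Integrating over these first bounds the density by $\pi\operatorname{vol}(B^r_\tau)/\operatorname{vol}(B^{r+2}_\tau)=(r+2)/(2\tau^2)$, independently of $m$.

## 4 Limits

None of the three parameters in the exponent of Theorem 1 can be left unrestricted.

**Theorem 3.** *The task of Theorem 1, with success probability $2/3$, is NP-hard under randomized reductions in each of these cases:*

- *(a) $r=0$ and $\phi=n^5$;*
- *(b) $\phi=\gamma=1$ and $r$ is part of the input;*
- *(c) $r=\phi=1$ and condition (1) is dropped.*

We do not claim that the exponent is optimal. Its constant is far too large for practical use, and we report no experiments. Also, Theorem 2 gives no dimension-free bound for isotropic Gaussian noise of bounded total variance, because there $\phi$ grows with $m$.

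## Appendix: correctness of the screening search

Several ingredients have earlier sources. Searching only over borderline items goes back to work on random knapsacks (Goldberg and Marchetti-Spaccamela 1984). Karpinski and Schudy (2009) fix clear variables and recurse on the rest to obtain approximations. We also use enumeration in a top eigenspace (as in Arora, Barak and Steurer 2010), leverage score sampling (Drineas, Mahoney and Muthukrishnan 2008), maximal volume subsets (Goreinov and Tyrtyshnikov 2001), and Maurey's sampling argument.

### Notation

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Fix a set $S$ with total weight $\Omega$ and weighted mean $\mu$. Let $\sigma_l^2,v_l$ be the eigenvalues and eigenvectors of $\sum_Sw_i(x_i-\mu)(x_i-\mu)^T$, in decreasing order. Fix a number $E>0$ such that
$$E\ge E_r(S),\qquad\sigma_r^2\ge\gamma E\ \text{ if }r\ge1.\tag{2}$$
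For every $i$ let $e_i$ be the residual of $x_i$ from the flat $\mu+\operatorname{span}(v_1,\dots,v_r)$, and let $d_i=\|e_i\|$. Put
$$M=\begin{pmatrix}\sqrt\Omega\,\mu&\sigma_1v_1&\cdots&\sigma_rv_r\\ \sqrt\Omega&0&\cdots&0\end{pmatrix},\qquad z_i=\Big(\frac1{\sqrt\Omega},\frac{v_1^T(x_i-\mu)}{\sigma_1},\dots,\frac{v_r^T(x_i-\mu)}{\sigma_r}\Big)^T,$$
and $\zeta_i^2=\|z_i\|^2+d_i^2/E$. Then $\tilde x_i=Mz_i+e_i$, and
$$\sum_Sw_iz_iz_i^T=\mathrm{Id},\qquad\sum_Sw_ie_iz_i^T=0,\qquad\sum_Sw_i\zeta_i^2\le p.\tag{3}$$

**Definition.** A matrix $A$ is *$\epsilon$-accurate* if $A=MH+\Delta$, where $\|H-\mathrm{Id}\|\le1/2$, the last row of $\Delta$ is zero, and $\|\Delta\|_F\le\epsilon$.

In Lemmas 1–3 we assume $\epsilon\le\gamma\sqrt E/100$ and $\sqrt E/2\le\nu\le\sqrt E$.

**Lemma 1.** *An $\epsilon$-accurate matrix is a model, and for all $i$,*
$$|\hat d_i-d_i|\le3\epsilon\zeta_i,\qquad\|H\hat z_i-z_i\|\le\frac{3\epsilon\zeta_i}{\gamma\sqrt E}.$$
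*If $A_0$ is $\epsilon_0$-accurate, then $3\zeta_i\le h_i\le13\zeta_i$, and hence $\sum_Sw_ih_i^2\le\Lambda$.*

**Proof:** Write $AH^{-1}=M+\Delta'$, so that $\|\Delta'\|\le2\epsilon$. Let $B$ be the last $r$ columns of this matrix. Their last entries vanish, while that of the first column does not. The least singular value of $B$ is at least $\sigma_r-2\epsilon\ge0.98\sigma_r$. So $A$ is a model, and $B$ spans the directions of $F(A)$. (For $r=0$ all terms involving $B$ are absent.)

Matching the last coordinate forces $H\hat z_i=z_i+(0,y_i)$, and
$$\hat e_i=e_i-\Delta'z_i-By_i,\qquad y_i=(B^TB)^{-1}B^T(e_i-\Delta'z_i).\tag{4}$$
Since $e_i$ is orthogonal to $v_1,\dots,v_r$, we have $\|B^Te_i\|\le2\epsilon d_i$. By (2),
$$\|y_i\|\le2.1\epsilon\Big(\frac{d_i}{\sigma_r^2}+\frac{\|z_i\|}{\sigma_r}\Big)\le\frac{3\epsilon\zeta_i}{\gamma\sqrt E}.$$
The vector $\hat e_i$ is the part of $e_i-\Delta'z_i$ orthogonal to the range of $B$. The projection of $e_i$ on that range has length at most $2.1\epsilon d_i/\sigma_r$. Removing it shortens $e_i$ by at most $4.5\epsilon^2d_i/\sigma_r^2\le\epsilon d_i/\sqrt E$. Thus $|\hat d_i-d_i|\le2\epsilon\|z_i\|+\epsilon d_i/\sqrt E\le3\epsilon\zeta_i$.

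Finally, the length of $(H^{-1}z_i,d_i/\nu)$ lies in $[2\zeta_i/3,2\zeta_i]$. For $A_0$, the two bounds place this vector within $0.09\zeta_i$ of $(\hat z_i,\hat d_i/\nu)$. This gives the bounds on $h_i$. ∎

Points of high leverage cannot be screened at early levels. The next lemma shows that one seed represents them at all levels at once. Let
$$D_j=\{i\in S:d_i\le15K\epsilon_j\zeta_i\}.$$

**Lemma 2.** *There are numbers $u_i\in[0,n]$, supported on a set $\mathcal C_0\subseteq S$ of size at most $s/2$, such that*
$$\Gamma(D)=\sum_D(1-u_i)w_iz_iz_i^T,\qquad\Theta(D)=\sum_D(1-u_i)w_ie_iz_i^T$$
*satisfy $\|\Gamma(D_j)\|_F\le1/4$ and $\|\Theta(D_j)\|_F\le\epsilon_j/16$ for all $j$. If $\mathcal C\supseteq\mathcal C_0$, some choice of $A_0$ in Step 1 is $\epsilon_0$-accurate.*

**Proof:** Let $q=s/(20p)$. Sample each $i\in S$ independently with probability $\pi_i=\min(1,qw_i\zeta_i^2+1/n)$. Put $u_i=1/\pi_i$ if $i$ is sampled and $u_i=0$ otherwise. Then $u_i$ has mean 1 and variance at most $1/(qw_i\zeta_i^2)$. The expected sample size is at most $s/20+1$.

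The sets $S\supseteq D_0\supseteq D_1\supseteq\cdots$ are prefixes of one ordering of $S$, and $\mathbb E\|\Gamma(S)\|_F^2\le p/q$. By Kolmogorov's maximal inequality, $\|\Gamma\|_F\le1/4$ on all these sets except with probability $16p/q$.

Also $\mathbb E\|\Theta(D)\|_F^2\le\sum_Dw_id_i^2/q$. In particular $\mathbb E\|\Theta(S)\|_F^2\le E/q$. Summing a geometric series for each $i$ gives
$$\mathbb E\sum_j\frac{\|\Theta(D_j)\|_F^2}{\epsilon_j^2}\le\frac1q\sum_Sw_i\cdot\frac43(15K\zeta_i)^2\le\frac{300K^2p}q.$$
For large $C_1$, Markov's inequality yields a sample with all the stated bounds and with $\|\Gamma(S)\|_F\le1/4$ and $\|\Theta(S)\|_F\le\gamma\sqrt E/400$.

The coefficients $\beta_i=u_i\sqrt{w_i}z_i$ have entries in $[-n,n]$. By (3) they give the matrix $M(\mathrm{Id}-\Gamma(S))-\Theta(S)$. Rounding them toward zero onto the grid changes the coefficient matrix by at most $\gamma/400$ in Frobenius norm. This changes $H$ by at most $\gamma/400$ and $\Delta$ by at most $\gamma\sqrt E/400$. The result is $\epsilon_0$-accurate, since $\epsilon_0\ge\gamma\sqrt E/200$. ∎

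**Lemma 3.** *Let $A$ be $\epsilon$-accurate, let $I\subseteq S$, and let $V$ contain the vectors of Step 4(a). Let $P$ project onto $V^\perp$, and put $J=\sum_Sw_iP\hat e_iz_i^T$.*

*Part 1. $P\hat e_i=Pe_i+Jz_i$ for all $i$.*

*Part 2. $\|\sum_Iw_iP\hat e_iz_i^T\|_F\le4p\epsilon/(\gamma\sqrt s)$.*

*Part 3. If $\|J\|_F\le\epsilon/6$, then $A+\epsilon Y$ is $\epsilon/2$-accurate for some $Y$ in the net.*

**Proof:** Since $PB=0$, equation (4) gives $P\hat e_i=Pe_i-P\Delta'z_i$. By (3), $J=-P\Delta'$, which proves Part 1.

Since $P$ annihilates $\sum_Iw_i\hat e_i\hat z_i^T$, the sum in Part 2 equals $\sum_Iw_iP\hat e_i(z_i-H\hat z_i)^T$. Lemma 1 gives $\hat d_i\le1.03\sqrt E\zeta_i$. As $V$ contains the top $s$ eigenvectors, the matrix with columns $\sqrt{w_i}P\hat e_i$, $i\in I$, has spectral norm at most $1.03\sqrt{Ep/s}$. The matrix with columns $\sqrt{w_i}(z_i-H\hat z_i)$ has Frobenius norm at most $3\epsilon\sqrt p/(\gamma\sqrt E)$. Multiplying proves Part 2.

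For Part 3, $\|P\Delta\|_F=\|JH\|_F\le\epsilon/4$. Choose $Y$ within $1/4$ of $-(\mathrm{Id}-P)\Delta/\epsilon$. Then $\|\Delta+\epsilon Y\|_F\le\epsilon/2$. ∎

The models $A_j$ depend on the random input. We handle this dependence by deferred decisions.

**Lemma 4.** *Suppose a procedure accesses independent random elements only by revealing them or by asking whether they lie in adaptively chosen sets. Suppose it reveals an element after a negative answer. Its transcript has the same law in the following simulation.*

*At the first question about element $i$, draw a fresh uniform $\xi_i\in[0,1]$. Answer yes exactly when $\xi_i$ is at most the probability of the intersection of all sets asked about $i$ so far. To reveal an element, draw it from its law given the answers.*

*The first question about each element may instead be answered by a separate coin. Then $\xi_i$ is drawn after a yes, and later probabilities are conditioned on that yes.*

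**Proof:** Given the real transcript, the unrevealed elements are independent, each conditioned on its current intersection. Given the simulated transcript, their $\xi_i$ are independent, each uniform between 0 and the probability of that intersection. These properties persist by induction, and they give the next answer the same law in both cases. ∎

For a released point put $\lambda_i=c_ih_i^2=\hat t/\kappa_i^2$, so that $a_{ij}=\lambda_i/R_{ij}$. Let $b_i=e^{4R_{ij}}c_i$, with $j$ the level of release. Call $i$ *admitted* if $w_i\in[b_i/e,b_i]$. Call it *early* if it is admitted and its first test moves it to $I$.

A run *overflows* at level $j$ if the early points so far have $\sum\lambda_i\le3\Lambda$, and one of the following holds:

- (i) more than $G$ guesses have been demanded in Step 3;
- (ii) the points left undecided by Step 3 have $\sum a_{ij}>3K\Lambda$.

**Lemma 5.** *With independent $\phi$-smooth weights, the probability that any run overflows is at most $1/n$.*

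**Proof:** Fix a level $j$ and a sequence of guesses, viewed as indices into the lists of choices. Condition on the seed weights. When a point is released, ask first whether it is admitted. If it is not, its first test decides it. If it is, each test asks whether $w_i$ lies in a window. Reveal $w_i$ as soon as $i$ is decided. Step 4 uses only revealed weights, so Lemma 4 applies, with admission answered by the separate coin.

If $\ln b_i-1/2\le y\le\ln b_i$, smoothness gives
$$\Pr(i\text{ is admitted})\ge\int_{y-1/2}^yf\ge f(y)\frac{1-e^{-\phi/2}}\phi\ge\frac{f(y)}{3\phi}.$$
On the logarithmic scale, the first window lies in this range of $y$, and the window at level $l$ has length $8R_{il}$. Hence an admitted point survives the test at level $l$ only if
$$\xi_i\le24\phi R_{il}=KR_{il}/20\le1/20.$$
In particular, an admitted point with $\xi_i>1/20$ is early.

For each point admitted by level $j$ define $q_i=\min(1,K\lambda_i/\theta)$ and $Z_i=q_i\mathbf 1[\xi_i>1/20]$. For events (i) and (ii) respectively, define
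$$X_i=\mathbf 1[\xi_i\le q_i/20],\qquad X_i=\frac{a_{ij}}\theta\,\mathbf 1[a_{ij}<\theta,\ \xi_i\le KR_{ij}/20].$$
A point guessed at level $l$ has $R_{il}\le\lambda_i/\theta$, so the first $X_i$ counts it. Thus each event forces the corresponding $\sum X_i>G$. An overflow also has $\sum Z_i\le3K\Lambda/\theta=G$.

In both cases $X_i\in[0,1]$, and $X_i=0$ when $\xi_i>1/20$. All parameters of $X_i$ and $Z_i$ are fixed before $\xi_i$ is drawn. Conditionally on everything drawn earlier, $\mathbb EX_i\le q_i/20$, and therefore
$$\mathbb Ee^{2X_i-Z_i}\le1+(e^2-1)\frac{q_i}{20}-\frac{19}{20}\cdot\frac{q_i}2\le1.$$
Multiplying in order of admission gives $\mathbb E\exp(2\sum X_i-\sum Z_i)\le1$. So this run overflows at level $j$ with probability at most $2e^{-G}$.

Since $s\le n$, we have $p,\phi,1/\gamma\le n$ and $L=O(\log n)$. Step 1 has $n^{O(ps)}$ choices, the nets have $2^{O(psL)}$, and Step 3 has $2^G$. The union bound is $n^{O(ps)}(2/e)^G$, with an implied constant independent of $C_2$. It is at most $1/n$ for large $C_2$. ∎

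**Proof of Theorem 1.** The count just made gives the running time, after first rewriting the data in a basis of its span. Assume that no run overflows. Let $k$ satisfy (1), let $S$ be optimal, and put $E=E_r(S)$. The exact fit candidates cover $E=0$, so let $E>0$. Then (2) holds, because for $r\ge1$ we have $\sigma_r^2=E_{r-1}(S)-E_r(S)\ge\gamma E$.

Let $t=\max_Sw_id_i^2$, which lies in $[E/n,E]$. Exchanging two points cannot improve $S$, so
$$w_id_i^2\le t\ \text{ for }i\in S,\qquad w_id_i^2\ge t\ \text{ for }i\notin S.\tag{5}$$
We exhibit a run that outputs $S$.

*The seed.* Choose $T\subseteq S$ of size $r+1$ maximizing $|\det(\sqrt{w_l}z_l)_{l\in T}|$. By Cramer's rule each $i\in S$ has $\sqrt{w_i}z_i=\sum_T\alpha_l\sqrt{w_l}z_l$ with $|\alpha_l|\le1$. Hence
$$\sqrt{w_i}\tilde x_i-\sum_T\alpha_l\sqrt{w_l}\tilde x_l=\sqrt{w_i}e_i-\sum_T\alpha_l\sqrt{w_l}e_l.$$
The right side has last coordinate zero and norm at most $p\sqrt E$. Thus $\max_Sw_i\operatorname{dist}(x_i,\operatorname{aff}T)^2\le p^2E$. This maximum is at least $E/n$ by the definition of $E$.

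So $T$ and a maximizing point $i_0$ provide a choice $\nu\in[\sqrt E/2,\sqrt E]$. Apply Lemma 2, and take $\mathcal C=\mathcal C_0\cup T\cup\{i_0\}$ with an $\epsilon_0$-accurate $A_0$. Choose $\hat t$ with $|\ln(\hat t/t)|\le\epsilon_L/\nu$. Make the guesses of Step 3 according to $S$.

We show by induction that $A_j$ is $\epsilon_j$-accurate and that all decisions agree with $S$.

*Screening is correct.* By Lemma 1, $|\hat d_i-d_i|\le\epsilon_jh_i$. For a released point this gives $d_i\ge0.99\kappa_ih_i$ and $\kappa_i\le\sqrt E/3+\epsilon_0\le\nu$. Since $R_{ij}\le1/480$, it follows that
$$|\ln(\hat d_i^2/d_i^2)|\le3R_{ij},\qquad|\ln(\hat t/t)|\le R_{ij}.$$
By (5), both tests are correct. Early points therefore belong to $S$. They have $w_i\ge c_i/e$, so their $\lambda_i$ sum to at most $e\sum_Sw_ih_i^2\le3\Lambda$. As there is no overflow, neither (i) nor (ii) occurs.

*The error is halved.* Write $\epsilon=\epsilon_j$ and $D=D_j$. A waiting point of $S$ has $d_i\le(K+1)\epsilon h_i\le15K\epsilon\zeta_i$, so it lies in $D$. A point of $D$ has $\hat d_i\le6K\epsilon h_i$, so $I\cap D\subseteq Q$. Hence
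$$\mathbf 1_S=\mathbf 1_I+\mathbf 1_D+\chi,$$
where $\chi$ is supported on $Q$ and $|\chi_i|\le1$. Split $J$ into three sums accordingly. Part 2 of Lemma 3 bounds the first.

For the second, $P\hat e_i=0$ on the seed. By Part 1 of Lemma 3,
$$\sum_Dw_iP\hat e_iz_i^T=\sum_D(1-u_i)w_iP\hat e_iz_i^T=P\Theta(D)+J\Gamma(D).$$
Its Frobenius norm is at most $\epsilon/16+\|J\|_F/4$.

For the third, an undecided point has $w_i\le b_i\le2c_i$. So the sum has the form $\sum_QPg_i\omega_i^T$ with $\|\omega_i\|\le\|z_i\|/h_i\le1/3$. An undecided point also has $\hat d_i\le1.01\kappa_ih_i$, which gives $\|g_i\|\le3a_{ij}\epsilon$. Therefore
$$W:=\sum_Q\|g_i\|\le9K\Lambda\epsilon+6K\epsilon\sum_Iw_ih_i^2\le15K\Lambda\epsilon.$$
By Step 4(b), the matrix with columns $Pg_i/\sqrt{\|g_i\|}$ has spectral norm at most $\sqrt{W/s}$. The matrix with columns $\sqrt{\|g_i\|}\,\omega_i$ has Frobenius norm at most $\sqrt W/3$. Altogether,
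$$\|J\|_F\le\frac{\|J\|_F}4+\frac\epsilon{16}+\frac{4p/\gamma+5K\Lambda}{\sqrt s}\,\epsilon.$$
For large $C_1$ the last term is at most $\epsilon/16$, so $\|J\|_F\le\epsilon/6$. Part 3 of Lemma 3 supplies an $\epsilon_{j+1}$-accurate $A_{j+1}$.

*The last level.* We have $\epsilon_L\le\nu/(6nK\Lambda)$. Every released point has $a_{iL}\ge\nu/(2n\epsilon_L)\ge\theta$, so none stays undecided. A waiting point of $S$ satisfies
$$w_i(\hat d_i+\epsilon_Lh_i)^2\le(K+1)^2\epsilon_L^2\Lambda<\nu^2/(4n)\le\hat t/2,$$
so Step 5 accepts it. Conversely, a point accepted in Step 5 has $w_id_i^2<\hat t/2\le t$, so it lies in $S$. The run outputs $S$. ∎

**Corollary.** *In the setting of Theorem 1, with probability at least $1-1/n$, the candidates include every set $S$ that satisfies (2) with $E=E_r(S)>0$ and consists of the $|S|$ points of smallest weighted error from its own best flat. In particular, for fixed $r,\phi,\gamma$ there are only polynomially many such local optima.*

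**Proof:** The construction of the run used only (2) and (5). ∎

**Proof of Theorem 2.** Let $S$ be optimal, of diameter at most 1. Take $E=n$ and $\nu=\sqrt n$, so that (2) holds, and redefine $L=\lceil\log_2n\rceil$. Guess a seed and an $\epsilon_0$-accurate $A_0$ as in Lemma 2. Put the seed in $I$, and discard the points farther than 1 from its first point. All others are undecided.

The remaining points have $\|x_i-\mu\|\le2$, hence $\zeta_i\le\bar\zeta:=3/\sqrt{\gamma n}$. Put $\rho_j=3\epsilon_j\bar\zeta\le2^{-j}/10$. Guess a multiple $\hat\tau\in[0,1]$ of $\rho_L$ within $\rho_L$ of $\max_Sd_i$. Level $j$ now has the following steps.

1. Accept the undecided points with $\hat d_i<\hat\tau-2\rho_j$, and discard those with $\hat d_i>\hat\tau+2\rho_j$. Let $U$ be the rest. Abandon the run if $|U|>16\phi n\rho_j+G$.
2. If $16\phi n\rho_j\le G$, output $I\cup U'$ for all $U'\subseteq U$ and stop. This happens by level $L$ and gives at most $4^G$ candidates.
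3. Otherwise sample $s$ points of $U$ uniformly with replacement (none if $U$ is empty). Refine as in Step 4, with their residuals in place of (b). Then guess whether each sampled point is accepted or discarded.

If $A_j$ is $\epsilon_j$-accurate, the tests are correct by Lemma 1 and (5). When we refine, $|U|\le32\phi n\rho_j$, and each $i\in U$ has $\|\hat e_iz_i^T\|_F\le2\bar\zeta$. The sample, scaled by $|U|/s$, estimates $\sum_{U\cap S}\hat e_iz_i^T$ without bias. Its root mean square error is at most
$$2|U|\bar\zeta/\sqrt s\le1728\,\phi\epsilon_j/(\gamma\sqrt s).$$
For large $C_1$ the error is at most $\epsilon_j/12$ with probability at least $1/2$. Call such a sample *good*. Since $P$ annihilates the estimate, a good sample and Part 2 of Lemma 3 give $\|J\|_F\le\epsilon_j/6$. An $\epsilon_{j+1}$-accurate model can then be guessed.

Repeat the whole search with $n^2$ independent random tapes for sampling. Fix a tape, a sequence of guesses, and the seed positions. Reveal other points when they are decided or sampled. The window for $\hat d_i^2$ has length at most $8\rho_j$. By Lemma 4, $|U|$ is dominated by a binomial variable of mean at most $8\phi n\rho_j$. Its exponential moment is at most $\exp(16\phi n\rho_j)$, so the size limit fails with probability at most $e^{-G}$. There are $n^{O(ps)}$ combinations of tape, guesses and level. For large $C_2$, no size limit fails except with probability $1/(2n)$.

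Now fix the data and $k$, and follow the correct guesses on one tape. With probability at least $2^{-L}\ge1/(2n)$, all samples are good until the run stops or a size limit fails. Some tape has this property except with probability $e^{-n/2}$. A union bound over $k$ completes the proof, since $ne^{-n/2}\le1/(2n)$ for $n\ge s$. ∎

**Proof of Theorem 3.** Parts (a) and (c) reduce from Clique in regular graphs, which is NP-hard. Let the degree be $\ell\ge1$.

*(a)* This is the standard reduction for $r=0$; see Kel'manov and Pyatkin (2011). Let $x_i$ be the edge incidence vector of vertex $i$. With unit weights, a set of $c$ vertices spanning $g$ edges has error $(c-1)\ell-2g/c\le n^2$. The weights $U_i^{1/\phi}$ all lie in $[1-n^{-4},1]$ except with probability $ne^{-n}$. They then change each error by at most $n^{-2}<2/c$. So an optimal set still maximizes $g$.

*(b)* It is NP-hard to decide whether some $m+1$ of $n$ given points in $\mathbb Q^m$ lie on a hyperplane (Khachiyan 1995). Take $r=m-1$ and $n-k=m+1$. For any positive weights the answer is yes exactly when $\mathrm{OPT}_r(k)=0$, and in that case (1) holds.

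*(c)* Let the graph have $N$ vertices and clique number $\omega$. We build a multiset of unit vectors in $\mathbb R^N$, whose standard basis we denote by $\mathbf e_a$. For each edge $ab$ take both vectors $(\mathbf e_a\pm\mathbf e_b)/\sqrt2$, with mass 1 each. Add a polynomial size 4-wise independent family of sign vectors, divided by $\sqrt N$, with total mass $\ell N^2/4$.

For a unit vector $u$ write $\alpha_x=(u^Tx)^2$. The mass-weighted sum of $\alpha_x$ is independent of $u$. That of $\alpha_x^2$ is
$$\frac\ell2\sum_au_a^4+3\sum_{\text{edges }ab}u_a^2u_b^2+\frac\ell4\Big(3-2\sum_au_a^4\Big)=\frac{3\ell}4+3\sum_{\text{edges }ab}u_a^2u_b^2.$$
By Motzkin and Straus (1965), the maximum of the last sum over unit vectors is $(1-1/\omega)/2$.

Scale the masses to integer multiplicities with total $n_0$. Give the points independent weights with the nonincreasing density $\frac23\min(1,w^{-3})$. For $0\le\rho\le1$ we have $\mathbb E\min(w\rho,1)=\rho-\rho^2/3$. Therefore
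$$\mathbb E\min\big(w\operatorname{dist}(x,\mathbb Ru)^2,1\big)=(2-\alpha_x-\alpha_x^2)/3.$$
Let $\Psi$ be the minimum over $u$ of the average of this expression over the $n_0$ points. Knowing $\Psi$ to inverse polynomial accuracy in $N$ determines $\omega$.

Add $2n_0$ copies of the origin, with weights uniform on $[0,n_0^4]$. With probability $1-O(1/n_0)$ they all exceed $n_0^2$. Optimal sets for all $k$ give the value
$$\Phi=\min_k(\mathrm{OPT}_1(k)+k)=\min_F\sum_i\min\big(w_i\operatorname{dist}(x_i,F)^2,1\big).$$
A line through the origin costs at most $n_0$. A line farther than $1/n_0$ from it costs at least $2n_0$. With probability $0.99$ the original $n_0$ weights sum to $O(n_0)$. Each term is $2\sqrt{w_i}$-Lipschitz in the distance, so translating the best line to the origin raises its cost by $O(1)$.

For lines through the origin each term is $2w_i$-Lipschitz in $u$. Hoeffding's inequality on a $1/n_0$-net of the sphere now gives, with overall probability at least $0.95$,
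$$|\Phi/n_0-\Psi|=O\big(\sqrt{N\log n_0/n_0}\big).$$
Taking $n_0$ to be a large polynomial in $N$ recovers $\omega$. Rounding coordinates and weights to polynomially many bits does not affect this estimate. ∎

## References

Arora, S.; Barak, B.; and Steurer, D. 2010. Subexponential algorithms for unique games and related problems. *FOCS*.

Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Dahiya, Y.; Fomin, F.; Panolan, F.; and Simonov, K. 2021. Fixed-parameter and approximation algorithms for PCA with outliers. *ICML*, 2341–2351.

Drineas, P.; Mahoney, M.; and Muthukrishnan, S. 2008. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.* 30.

Goldberg, A., and Marchetti-Spaccamela, A. 1984. On finding the exact solution of a zero-one knapsack problem. *STOC*.

Goreinov, S., and Tyrtyshnikov, E. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.

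He, B.; Wan, G.; and Schweitzer, H. 2019. A bias trick for centered robust principal component analysis. arXiv:1911.08024.

Karpinski, M., and Schudy, W. 2009. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*.

Kel'manov, A., and Pyatkin, A. 2011. NP-completeness of some problems of choosing a vector subset. *J. Appl. Ind. Math.* 5.

Khachiyan, L. 1995. On the complexity of approximating extremal determinants in matrices. *J. Complexity* 11.

Meng, X.; Gómez, A.; and Mazumder, R. 2026. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

Motzkin, T., and Straus, E. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

Podosinnikova, A.; Setzer, S.; and Hein, M. 2014. Robust PCA: optimization of the robust reconstruction error over the Stiefel manifold. *GCPR*. arXiv:1506.00323.

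Shah, S.; He, B.; Maung, C.; and Schweitzer, H. 2018. Computing robust principal components by A\* search. *Int. J. Artif. Intell. Tools* 27.

Simonov, K.; Fomin, F.; Golovach, P.; and Panolan, F. 2019. Refined complexity of PCA with outliers. *ICML*, 5818–5826.

Spielman, D., and Teng, S.-H. 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.
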